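# How Many Learners Does an Ensemble Need? Sharp Rates for Random Features in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging $K$ learners trained on independent random features divides the fluctuation part of their error by $K$. We determine how far this rate can be improved. Each learner sees a projection of the input onto a fixed fraction of its dimensions, and we optimise over all projections, all correlations between them and all training algorithms. In noisy linear regression, the smallest excess over the Bayes risk is of order $K^{-\beta}$, with an explicit exponent that can take any positive value. An inclusion–exclusion formula over ridge fits attains it, whereas i.i.d. learners cannot beat $1/K$. In binary classification no power law is possible: the optimal excess is $\exp(-\Theta(\sqrt{\ln K}))$.

## 1 Introduction

An ensemble replaces one large model by many small ones, each trained separately on its own representation of the data. Its cost is the number of members needed to recover what the large model would have learnt. Loureiro, Gerbelot, Refinetti, Sicuro and Krzakala (2022) computed the exact asymptotics of $K$ convex learners trained on random features. For independent features, the mean squared error of the average score is
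$$\overline{\epsilon_g}+\frac{q_0-q_1}{K},\tag{1}$$
where $q_0$ is the variance of one score and $q_1$ is the covariance of two. Their framework also allows correlated features and general convex losses. Correlations might make the second term decay faster, and a good loss might bring the first down to the Bayes risk. This paper finds the limit of both improvements for their two applications, regression and binary classification.

### 1.1 Setting

Let $\theta,x^1,\dots,x^n,x$ be independent $\mathcal N(0,I_d)$ vectors. Here $x$ is the test input, and $X$ denotes the matrix with rows $x^\mu$. The teacher's field is $\nu=\theta^\top x/\sqrt d$, and each training label is drawn from a law $P^0(\cdot\mid\nu^\mu)$. The two main cases are
$$\text{regression: } y=\nu+\sqrt\Delta\,\mathcal N(0,1),\ \ \Delta>0,\qquad\quad \text{classification: } y=\operatorname{sign}\nu .$$
We let $d\to\infty$ with $K$ fixed, $n/d\to\delta>0$ and $p=\lfloor\eta d\rfloor$, where $0<\eta<1$.

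The feature matrices $F_1,\dots,F_K\in\mathbb R^{p\times d}$ are independent of the teacher and the data, and have an arbitrary joint law. The *score* $g_k$ of learner $k$ is any measurable function of
$$(F_kx^\mu,y^\mu)_{\mu\le n},\qquad F_kx,\qquad F_1,\dots,F_K,$$
such that $\sup_d\mathbb E g_k^2<\infty$. This bound may depend on $K$ in any way. The definition allows any procedure applied to random features $\phi(F_kx)$, and different learners may use different procedures.

The ensemble outputs $\bar g=\frac1K\sum_k g_k$. Weights of either sign can be absorbed into the scores. We compare $\bar g$ with the Bayes score $g_*=\mathbb E[\nu\mid X,y,x]$ through the excess risk
$$\mathbb E(\nu-\bar g)^2-\mathbb E(\nu-g_*)^2=\mathbb E(\bar g-g_*)^2 .$$
Define
$$\mathcal E_K=\inf_{\text{features, learners}}\ \liminf_{d\to\infty}\ \mathbb E(\bar g-g_*)^2 ,$$
which is non-increasing in $K$. Let $\mathcal E_K^{\rm iid}$ be the same infimum over *i.i.d. learners*. For these, the $F_k$ are i.i.d. and every learner applies the same rule to its own data and matrix, as in (1). Positive constants $c,C$ depend only on $\delta,\eta,\Delta$. All our upper bounds also hold with $\limsup$.

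**Main contributions —**

- We prove a lower bound on $\mathcal E_K$ for every label law, with no restriction on the training algorithm (Theorem 4).
- For regression we find $\mathcal E_K$ and $\mathcal E_K^{\rm iid}$ up to constant factors, and give explicit ensembles that attain them (Theorems 1 and 2).
- For classification we show that $\exp(\Theta(\ln^2(1/\epsilon)))$ learners are necessary and sufficient for excess risk $\epsilon$. For asymptotically Gaussian scores, the lower bound extends to every way of combining them, including the majority vote (Theorem 1 and Corollary 3).

**Related works —** Formula (1) was obtained for ridge regression on random features by d'Ascoli et al. (2020). LeJeune et al. (2020) showed that an infinite ensemble of feature-subsampled least squares fits can match optimally tuned ridge regression. Patil and LeJeune (2024) extended this to asymptotically free sketches, with a correction of order $1/K$. These are the closest results, and $1/K$ is the best earlier rate towards the Bayes risk that we know of.

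Ruben and Pehlevan (2023) and Koriyama et al. (2024) give risk formulas for heterogeneous ensembles. Ruben et al. (2024) compare ridge ensembles with a single model of the same total size. Reid et al. (2024) study couplings that reduce the variance of kernel estimates. Celentano and Montanari (2022) prove lower bounds for a single convex estimator. To our knowledge, the optimal dependence on $K$ over all features and algorithms has not been determined before.

Several of our tools are borrowed.

- Hermite expansions were used to study sums of functions of projections by Donoho and Johnstone (1989).
- The rank argument in Lemma 7 is of the type used by Nisan and Wigderson (1996).
- Formula (13) is the anchored decomposition; see Kuo et al. (2010).
- The link between complex singularities and $e^{-c\sqrt j}$ decay of Hermite coefficients is due to Hille (1940).
- Montanari and Wein (2022) relate message passing to polynomials of bounded degree.
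- Equation (10) is an instance of the equation for $q_1$ in Loureiro et al. (2022).

## 2 The best ensemble of $K$ learners

**Theorem 1.**

**(a) Regression.** *Let $q\in(0,1)$ solve $q(\Delta+1-q)=\delta(1-q)$, and put*
$$\chi=\frac{q^2}{\delta}\in(0,1),\qquad \beta=\frac{\ln\chi}{\ln\eta}.$$
*Then $cK^{-\beta}\le\mathcal E_K\le CK^{-\beta}$ for all $K\geq1$.*

**(b) Classification.** *For all sufficiently large $K$,*
$$e^{-C\sqrt{\ln K}}\le\mathcal E_K\le e^{-c\sqrt{\ln K}}.$$

For example, take $n=2d$ and $\Delta=3/2$, so that $q=1/2$ and $\chi=1/8$. With $p=d/2$ the optimal rate is $K^{-3}$. With $p=d/64$ it is $K^{-1/2}$, so no ensemble approaches the Bayes risk at the rate suggested by (1).

The two parts have a common explanation. The Bayes score contains interactions of every order $m$ between input directions. One learner sees a fraction $\eta^m$ of the interactions of order $m$, so an ensemble misses most of them once $K\eta^m$ is small. The excess risk is governed by the weight of the orders beyond $\ln K/\ln(1/\eta)$. This weight decays geometrically in regression and as a stretched exponential in classification.

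The restrictions to $p<d$ and to separate training are both needed. A learner with an invertible $F_k$ can compute $g_*$ alone. So can finitely many jointly trained learners whose features span $\mathbb R^d$.

## 3 Applications

### 3.1 Ridge regression

For $S\subset[d]$, define the ridge fit on the coordinates in $S$ by
$$\hat w_S=\operatorname*{arg\,min}_{\operatorname{supp}w\subset S}\ \Big\|y-\frac{Xw}{\sqrt d}\Big\|^2+\lambda_S\|w\|^2,\qquad \lambda_S=\Delta+(1-q)\Big(1-\frac{|S|}{d}\Big).$$
A vector $w$ has score $w^\top x/\sqrt d$. In particular, $\hat w_{[d]}$ has score $g_*$.

**Theorem 2.** *In regression the following hold.*

**(a)** *Let $S_1,\dots,S_K$ be independent uniform $p$-subsets of $[d]$, and put $S_J=\bigcap_{k\in J}S_k$. Then*
$$\sum_{\emptyset\ne J\subset[K]}(-1)^{|J|+1}\,\hat w_{S_J}\tag{2}$$
*has limiting excess risk at most $CK^{-\beta}$.*

**(b)** *There is an ensemble in which every score is a multiple of a single ridge fit, and whose limiting excess risk is at most $CK^{-\beta'}$, where $\beta'=\ln\chi/\ln(\eta/e)$.*

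**(c)** *For $K\ge2$, the quantity $\mathcal E_K^{\rm iid}$ is of order $K^{-\beta}$ if $\beta<1$, of order $(\ln K)/K$ if $\beta=1$, and of order $1/K$ if $\beta>1$.*

Formula (2) is an ensemble of $K$ learners, because learner $k$ can compute all the terms with $\max J=k$. It uses few feature maps but many fits. Part (b) charges for every fit, and each of its learners is a ridge-penalised convex risk minimiser. In the example with $p=d/2$ it gives $\beta'\approx1.23$, which still beats $1/K$. We do not determine the best exponent in this smaller class. It lies between $\beta'$ and $\beta$.

These ensembles can be realised with Gaussian random features. Let $R_k$ select $p$ coordinates containing those used by learner $k$. Let $O$ be a Haar rotation common to all learners, and let the $G_k$ be independent standard Gaussian $p\times d$ matrices. By polar decomposition, each matrix
$$F_k=(G_kG_k^\top)^{1/2}R_kO$$
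is standard Gaussian. If $\phi$ is injective, as $\operatorname{erf}$ is, the learner recovers $R_kOx$ from $\phi(F_kx)$. The model is rotation invariant, so the risk is unchanged.

### 3.2 Binary classification

Let $1-q$ be the limiting risk of $g_*$, identified in Appendix A.2. The Bayes test error is $\epsilon_*=\frac1\pi\arccos\sqrt q$. Loureiro et al. (2022) describe ensembles whose scores are asymptotically jointly Gaussian with the teacher's field. For such ensembles, Theorem 1 constrains every aggregation rule.

**Corollary 3.** *Suppose that $(\nu,g_1,\dots,g_K)$ converges in law to a centred Gaussian vector $(\nu,\mu)$.*

**(a)** *For large $K$, every $\hat f:\mathbb R^K\to\{\pm1\}$ satisfies*
$$\mathbb P\big(\hat f(\mu)\neq\operatorname{sign}\nu\big)\ge\epsilon_*+e^{-C\sqrt{\ln K}}.$$
*Some such ensemble has error at most $\epsilon_*+e^{-c\sqrt{\ln K}}$ under score averaging.*

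**(b)** *Consider i.i.d. learners with such a limit for every $K$, and put $q_0=\mathbb E\mu_1^2$, $q_1=\mathbb E\mu_1\mu_2$. Suppose the error of score averaging tends, as $K\to\infty$, to at most $\epsilon_*+\epsilon$, with $\epsilon$ small. Then*
$$q_1/q_0\le\exp\big(-c\ln^2(1/\epsilon)\big).$$

Thus no choice of loss makes the fluctuation-free error equal to $\epsilon_*$. Bringing it close forces the learners to be almost uncorrelated.

## 4 The case of a general teacher

Let $Z$ be the $(n+1)\times d$ matrix of training and test inputs. Given $\theta$, $Z\theta$ and the labels, the part of $Z$ orthogonal to $\theta$ is standard Gaussian. Expand $g_*$ in Hermite polynomials of this part. Since $g_*$ is unchanged by $Z\mapsto ZO$ for orthogonal $O$, only even degrees occur. Let $a_m^{(d)}$ be the mean square of the term of degree $2m$, and let $a_m=\liminf_d a_m^{(d)}$.

**Theorem 4.** *For every label law $P^0$ and every $K$,*
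$$\mathcal E_K\ge\sum_{m\ge1}a_m\,(1-K\eta^m)_+,\qquad\quad \mathcal E_K^{\rm iid}\ge\sum_{m\ge1}a_m\,\frac{1-\eta^m}{1+(K-1)\eta^m}.\tag{3}$$

**Proposition 5.** *In regression, $a_m=q(1-q)(1-\chi)\chi^{m-1}$ for $m\geq 1$. In classification, $\sum_{m>M}a_m\ge e^{-C\sqrt M}$ for every $M\ge1$.*

Take $M=\lceil\ln(2K)/\ln(1/\eta)\rceil$. Then (3) gives $\mathcal E_K\ge\frac12\sum_{m>M}a_m$, and Proposition 5 yields both lower bounds in Theorem 1.

**Wide features.** The asymptotics of random features are usually computed in the Gaussian-equivalent model $u=\kappa_1Fx/\sqrt d+\kappa_*z$. Here $\kappa_1,\kappa_*\neq0$, $F$ is standard Gaussian, and $z$ is standard Gaussian noise drawn afresh for each input and learner. In that model the second bound in (3) holds for *every* fixed ratio $p/d$, with
$$\eta=\lim\frac1d\operatorname{tr}\big[\Sigma^2(\Sigma+\kappa_*^2)^{-2}\big]<1,\qquad \Sigma=\kappa_1^2F^\top F/d .\tag{4}$$
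Hence the lower bounds for i.i.d. learners, including those in Corollary 3, hold there at every width.

## Appendix A. The message-passing computation

### A.1 Notation and state evolution

Let $\mathbf A$ have $n$ rows, $d$ or $2d$ columns, and i.i.d. $\mathcal N(0,1/d)$ entries. Generate labels $\mathbf y$ from $\mathbf A\vartheta$ by either of our two label laws, where $\|\vartheta\|^2/d\to1$. Take finitely many symmetric matrices $B_i$ of bounded norm. Assume that $\vartheta$ and the $B_i$ are independent of $\mathbf A$ and of the label noise, and that the following converge in probability to constants:
$$\tfrac1d\operatorname{tr}B_i\to b_i,\quad \tfrac1d\operatorname{tr}B_iB_j\to b_{ij},\quad \tfrac1d\vartheta^\top B_i\vartheta\to u_i,\quad \tfrac1d\vartheta^\top B_iB_j\vartheta\to u_{ij}.$$
When $\vartheta=\theta$ is independent of the $B_i$, we have $u_i=b_i$ and $u_{ij}=b_{ij}$.

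Let $h_i(y,\omega_1,\dots,\omega_{i-1})$ be smooth Lipschitz functions. Define centred jointly Gaussian *fields* $\nu,\omega_1,\omega_2,\dots$, with $\mathbb E\nu^2=1$ and $y\sim P^0(\cdot\mid\nu)$, by the recursion
$$\begin{aligned}c_{ij}&=\delta\,\mathbb E\,\partial_jh_i,&\hat m_i&=\delta\,\mathbb E\,\nu h_i-\textstyle\sum_{j<i}c_{ij}\,\mathbb E\,\nu\omega_j,\\ \mathbb E\,\nu\omega_i&=\hat m_iu_i,&\mathbb E\,\omega_i\omega_j&=\hat m_i\hat m_ju_{ij}+\delta\, b_{ij}\,\mathbb E\,h_ih_j.\end{aligned}\tag{5}$$
The corresponding iteration is
$$\mathbf f_i=h_i(\mathbf y,\boldsymbol\omega_{<i}),\qquad \mathbf w_i=B_i\Big(\mathbf A^\top\mathbf f_i-\sum_{j<i}c_{ij}\mathbf w_j\Big),\qquad \boldsymbol\omega_i=\mathbf A\mathbf w_i-b_i\mathbf f_i.\tag{6}$$

**Proposition 6** (state evolution; Berthier et al., 2020; Gerbelot and Berthier, 2021). *In probability and in $L^1$,*
$$\tfrac1d\vartheta^\top\mathbf w_i\to\mathbb E\,\nu\omega_i,\qquad \tfrac1d\mathbf w_i^\top\mathbf w_j\to\mathbb E\,\omega_i\omega_j,\qquad \tfrac1n\mathbf f_i^\top\mathbf f_j\to\mathbb E\,h_ih_j.$$

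This is a case of the matrix-valued theorem recalled in Appendix B of Loureiro et al. (2022). Store the variables as columns, with one extra constant column $\vartheta$. By Stein's lemma, the Onsager coefficient of that column is $\hat m_i$. Column $i$ stops changing after $i$ steps and then satisfies (6).

For sign labels, cut $h_i$ off smoothly near $\nu=0$ and at large $\omega$. The Lipschitz constants in $\omega$ stay bounded and $\|\mathbf A\|=O(1)$, so the cut-off can be removed after $d\to\infty$. Convergence in $L^1$ holds because the normalised iterates are bounded by polynomials in $\|\mathbf A\|$ and $\|\mathbf y\|/\sqrt d$.

### A.2 The Bayes score

For $r\in[0,1)$, let $\omega\sim\mathcal N(0,r)$ and $\nu\mid\omega\sim\mathcal N(\omega,1-r)$. Put
$$G_r(y,\omega)=\frac{\mathbb E[\nu\mid y,\omega]-\omega}{1-r},\qquad I(r)=\mathbb E\,G_r^2,\qquad \Psi(r)=\frac{\delta I(r)}{1+\delta I(r)}.$$
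In regression, $G_r=(y-\omega)/(\Delta+1-r)$. In classification,
$$G_r=\frac{y}{\sqrt{1-r}}\,\psi\Big(\frac{y\omega}{\sqrt{1-r}}\Big),\qquad \psi(u)=\frac{\varphi(u)}{\Phi(u)}=\Big(\int_0^\infty e^{ut-t^2/2}\,dt\Big)^{-1},$$
where $\varphi$ and $\Phi$ are the normal density and distribution function.

In both cases $(1-r)I(r)$ decreases to $0$ as $r\uparrow1$. This is immediate in regression. In classification it equals $\mathbb E\,\psi(U)\psi(-U)$ with $U\sim\mathcal N(0,r/(1-r))$, and
$$\frac1{\psi(u)\psi(-u)}=\iint_{s,t>0}\cosh\big(u(s-t)\big)\,e^{-(s^2+t^2)/2}\,ds\,dt$$
increases to infinity with $|u|$.

Hence $q=\delta(1-q)I(q)$ has exactly one solution in $(0,1)$. In regression it is the $q$ of Theorem 1. For $r\le q$ we have $\delta I(r)\ge q/(1-r)$, which gives
$$q-\Psi(r)\le q\,(q-r).\tag{7}$$

Barbier et al. (2019, Theorem 2 and Eq. (8)) prove that the Bayes risk tends to $1-q^*$ whenever the replica-symmetric potential has a unique maximiser $q^*$. For our prior, that potential has derivative $\frac12\big(\delta I(r)-r/(1-r)\big)$. Therefore $\mathbb E(\nu-g_*)^2\to1-q$.

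If $\Omega=\mathbb E[\nu\mid\omega_{<i}]$ has variance $r$, integration by parts in $\nu$ at fixed $\omega_{<i}$ gives
$$\hat m_i=\delta\,\mathbb E\big[h_i\,G_r(y,\Omega)\big].\tag{8}$$
The *Bayes iteration* takes $B_i=I$, $r_0=0$, $\omega_0=0$, and
$$r_{t+1}=\Psi(r_t),\qquad h_{t+1}=(1-r_{t+1})\,G_{r_t}(y,\omega_t).$$
By (5) and (8), $\mathbb E\nu\omega_t=\mathbb E\omega_t^2=r_t$. The score of $\mathbf w_t$ thus has limiting risk $1-r_t$, so $r_t\le q$. By (7), its limiting excess risk $q-r_t$ tends to zero.

### A.3 Proof of Proposition 5

Let $P$ project onto $\theta$, and let $Z'$ be an independent copy of $Z$. For $s\in[0,1]$ put
$$M_s=\begin{pmatrix}P+sP^\perp\\ \sqrt{1-s^2}\,P^\perp\end{pmatrix},\qquad Z_s=[Z,Z']\,M_s .$$
Keeping the labels fixed, Mehler's formula gives
$$\mathbb E\big[g_*(Z)\,g_*(Z_s)\big]=\sum_m a_m^{(d)}s^{2m}.\tag{9}$$

Take $\mathbf A=[X,X']/\sqrt d$ and $\vartheta=(\theta,0)$. Since $M_s$ is an isometry, the Bayes iteration on $Z_s$ is iteration (6) with $B=M_sM_s^\top$. Run it jointly with the iteration for $s=1$. Both matrices fix $\vartheta$, and the normalised trace of their product tends to $s^2$. By (5), the overlap $Q_t=\mathbb E\omega_t\omega_t'$ of the two runs satisfies
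$$Q_{t+1}=r_{t+1}^2+s^2\delta\,\mathbb E\big[h_{t+1}(y,\omega_t)\,h_{t+1}(y,\omega'_t)\big].$$

As $d\to\infty$, the quantity (9) is eventually within $2\sqrt{q-r_t}+o(1)$ of $Q_t$. It therefore converges to $\lim_tQ_t$. By the continuity theorem for generating functions, each $a_m^{(d)}$ converges, and the limit of (9) is $\sum_m a_ms^{2m}$ for $s<1$.

Now let $t\to\infty$ in the recursion. Let $\gamma_j(y,\nu)$ be the orthonormal Hermite coefficients of $\xi\mapsto G_q\big(y,q\nu+\sqrt{q(1-q)}\,\xi\big)$. We obtain $a_0=q^2$ and
$$\Gamma(z)=z\,H(\Gamma(z)),\qquad \Gamma(z):=\sum_{m\ge1}\frac{a_mz^m}{q(1-q)},\tag{10}$$
where
$$H(v)=\sum_{j\ge0}\pi_jv^j,\qquad \pi_j=\frac{\delta(1-q)}q\,\mathbb E\gamma_j^2.$$
Here $0\le\Gamma\le1$, $H(1)=1$ and $H'(1)=\delta(1-q)^2\,\mathbb E(\partial_\omega G_q)^2$.

*Regression.* The function $G_q$ is affine, so $H(v)=1-\chi+\chi v$. Hence $\Gamma(z)=(1-\chi)z/(1-\chi z)$, as claimed.

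*Classification.* Put $U=\omega/\sqrt{1-q}$. We have $\psi'(u)=-\psi(u)(u+\psi(u))\in(-1,0)$; see Appendix B.5. Also $\mathbb E[yU\psi(yU)]=0$, by summing over $y$ given $U$. Therefore
$$H'(1)=\delta\,\mathbb E\,\psi'(yU)^2\le\delta\,\mathbb E[-\psi'(yU)]=\delta\,\mathbb E\,\psi(yU)^2=q<1.$$
So $1$ is the only fixed point of $H$ in $[0,1]$, and $\Gamma(1^-)=1$. It follows that $z\Gamma(z)^j$ generates a probability law supported on the integers larger than $j$. By (10),
$$\sum_{m>M}a_m\ge q(1-q)\sum_{j\ge M}\pi_j.$$
Up to signs and a constant factor, the $\gamma_j$ are the Hermite coefficients of $\psi(b+\sqrt q\,\xi)$, where $b=q|\nu|/\sqrt{1-q}$. The event $b\le1$ has positive probability, so Lemma 8(a) finishes the proof. ∎

## Appendix B. Proof of the main theorems

### B.1 The general lower bound

**Lemma 7.** *Fix $m$, $K$ and $\lambda>0$. Let $t\in(\mathbb R^N)^{\otimes2m}$ be a unit tensor invariant under $O(N)$. Then, uniformly in all other choices as $N\to\infty$:*

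**(a)** *If $\|M\|\le1$, then $\langle t,M^{\otimes2m}t\rangle=\big(\frac1N\operatorname{tr}MM^\top\big)^m+O(1/N)$.*

**(b)** *If $\dim V_k\le p$ and $v_k\in V_k^{\otimes2m}$, then*
$$\Big\|t-\sum_kv_k\Big\|^2+\lambda\sum_k\|v_k\|^2\ge1-K(p/N)^m-o(1).$$

*Proof.* (a) For a pairing $\sigma$ of $[2m]$, let $\iota_\sigma$ be $N^{-m/2}$ times the product of Kronecker deltas along $\sigma$. These tensors span the invariant ones (Weyl, 1939).

The number $\langle\iota_\sigma,M^{\otimes2m}\iota_{\sigma'}\rangle$ is $N^{-m}$ times a product of traces of powers of $MM^\top$, with one trace for each cycle of $\sigma\cup\sigma'$. If $\sigma=\sigma'$, it equals $(\frac1N\operatorname{tr}MM^\top)^m$. Otherwise there are at most $m-1$ cycles, so it is at most $1/N$. Taking $M=I$ shows that the $\iota_\sigma$ are orthonormal up to $O(1/N)$. Part (a) follows.

(b) Let $P_k$ project onto $V_k$, and put $\mathsf S=\sum_kP_k^{\otimes2m}$. The minimum of the left side over the $v_k$ is
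$$\lambda\,\langle t,(\lambda+\mathsf S)^{-1}t\rangle .$$
Approximate $\lambda/(\lambda+s)$ uniformly on $[0,K]$ by a polynomial. Each power of $\mathsf S$ is a sum of terms $M^{\otimes2m}$, with $M$ a product of projectors. By (a), the minimum is therefore the same up to $o(1)$ for all invariant unit tensors.

We may thus take $t=N^{-m/2}\mathrm{Id}$, viewed as an operator on $(\mathbb R^N)^{\otimes m}$. As such an operator, $\sum_kv_k$ has rank at most $Kp^m$. Restricting to its kernel gives $\|t-\sum_kv_k\|^2\ge1-Kp^m/N^m$. ∎

*Proof of Theorem 4.* Condition on $\theta$, $Z\theta$, the labels and the feature matrices. Put $E=\theta^\perp$ and $N=d-1$. The remaining randomness is a standard Gaussian element of $\mathbb R^{n+1}\otimes E$.

The Hermite component of degree $2m$ of a function corresponds isometrically to a tensor in $(\mathbb R^{n+1})^{\otimes2m}\otimes E^{\otimes2m}$ (Janson, 1997, Chapter 4). Fixing the $2m$ row indices gives a *slice* in $E^{\otimes2m}$. We use two facts.

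- Every slice of $g_*$ is $O(E)$-invariant, because $g_*$ is.
- Every slice of $g_k$ lies in $V_k^{\otimes2m}$, where $V_k$ is the projection onto $E$ of the row space of $F_k$. Indeed, $g_k$ depends on the remaining randomness only through its restriction to $V_k$.

Apply Lemma 7(b) to each slice, after rescaling. Sum over slices and over $m\le M$, and take expectations:
$$\mathbb E(\bar g-g_*)^2+\frac{\lambda}{K^2}\sum_k\mathbb Eg_k^2\ \ge\ \sum_{m\le M}a_m^{(d)}(1-K\eta^m)_+-o(1).$$
Let $d\to\infty$, then $\lambda\to0$, then $M\to\infty$. This proves the first bound.

For i.i.d. learners, replace every score by its component of degree $2m$. Put $a=a_m^{(d)}$ and write $\mathbb Eg_1g_*=\kappa a$. Given the teacher and the data, the $g_k$ are i.i.d., so Cauchy–Schwarz gives $\mathbb Eg_1g_2\ge\kappa^2a$.

By Lemma 7(a) with $M=P_1$, the projection of $g_*$ onto the functions available to learner 1 has mean square at most $(\eta^m+o(1))a$. Hence $\mathbb Eg_1^2\ge\kappa^2a/(\eta^m+o(1))$. This degree therefore contributes at least
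$$a\Big[1-2\kappa+\kappa^2\Big(1-\frac1K+\frac1{K(\eta^m+o(1))}\Big)\Big].$$
Minimising over $\kappa$ and summing over $m$ proves the second bound.

For Gaussian-equivalent features, include the noise $z$ in the Hermite expansion. The projection of a slice $t$ then has squared norm $\langle t,T^{\otimes2m}t\rangle$, where $T=\Sigma_E(\Sigma_E+\kappa_*^2)^{-1}$ and $\Sigma_E$ is the compression of $\Sigma$ to $E$. Lemma 7(a) and eigenvalue interlacing give the same bound, with $\eta$ as in (4). ∎

### B.2 Ridge ensembles: proof of Theorem 2

Take $\mathbf A=X/\sqrt d$. Let $\mathbf w_t(B)$ be iteration (6) with a fixed matrix $B$, with $\omega_0=0$ and $h_{t+1}=\frac q\delta(y-\omega_t)$. Then $\hat m_t=q$. Write $\tau=\lim\frac1d\operatorname{tr}$. By (5), the limiting overlap of $\mathbf w_t(B)$ and $\mathbf w_t(B')$ is $q^2\tau(BB')+R_t$, where
$$\begin{aligned}R_1&=\chi(1+\Delta)\,\tau(BB'),\\ R_{t+1}&=\chi\,\tau(BB')\Big[\Delta+\tau\big((I-qB)(I-qB')\big)+R_t\Big].\end{aligned}\tag{11}$$

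For finitely many real weights $\kappa_l$ and matrices $B_l$, put
$$e_m=\sum_{l,l'}\kappa_l\kappa_{l'}\,\tau(B_lB_{l'})^m=\lim d^{-m}\Big\|\sum_l\kappa_lB_l^{\otimes m}\Big\|_F^2.$$
The normalised squared norm of $\sum_l\kappa_lB_l^{\otimes m}\otimes(I-qB_l)$ is at most $2e_m+2e_{m+1}$ in the limit. Unrolling (11) therefore gives
$$\lim\frac1d\,\mathbb E\Big\|\sum_l\kappa_l\,\mathbf w_t(B_l)\Big\|^2\le C\sum_{m=1}^t\chi^me_m.\tag{12}$$

Next let $B=P_S$ be a coordinate projector, with $|S|/d\to b$. By (5),
$$\mathbb E(\omega_{t+1}-\omega_t)^2=b\chi\,\mathbb E(\omega_t-\omega_{t-1})^2 .$$
So the limiting normalised increments of $\mathbf w_t$ and $\mathbf f_t$ vanish geometrically. Put $\lambda=(1-q)(\delta/q-b)=\Delta+(1-q)(1-b)$. Iteration (6) gives the identity
$$P_S\mathbf A^\top(\mathbf y-\mathbf A\mathbf w_t)-\lambda\mathbf w_t=(\delta/q-b)(\mathbf w_{t+1}-\mathbf w_t)+b\,P_S\mathbf A^\top(\mathbf f_{t+1}-\mathbf f_t).$$
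The left side is proportional to the gradient of the ridge objective with penalty $\lambda=\lim\lambda_S\geq\Delta$. Strong convexity yields
$$\lim_{t\to\infty}\limsup_{d\to\infty}\tfrac1d\,\mathbb E\|\mathbf w_t(P_S)-\hat w_S\|^2=0.$$
Hence (12) also holds for the ridge fits, with $t=\infty$.

**(a)** Put $S_\emptyset=[d]$. The difference between $\hat w_{[d]}$ and (2) is $\sum_{J\subset[K]}(-1)^{|J|}\hat w_{S_J}$. Moreover,
$$\sum_J(-1)^{|J|}P_{S_J}^{\otimes m}=\prod_k\big(I-P_{S_k}^{\otimes m}\big).$$
This is a projector. Its normalised trace tends to $(1-\eta^m)^K$, because $|S_J|/d\to\eta^{|J|}$. Since $\chi=\eta^\beta$, the excess risk is at most
$$C\sum_m\chi^me^{-K\eta^m}=CK^{-\beta}\sum_m(K\eta^m)^\beta e^{-K\eta^m}\le C'K^{-\beta}.$$
This also completes Theorem 1(a).

**(b)** Fix $m$, and split $[d]$ into $L=\lfloor m/\eta\rfloor+1$ nearly equal blocks. Identify $S\subset[L]$ with the union of its blocks. If $|S|\le m$, this union has at most $p$ coordinates for large $d$. The number of such sets is at most $(eL/m)^m\le e(e/\eta)^m$, and we assign one learner to each.

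For a function $\Xi$ on subsets of $[L]$, put
$$\mathcal M\Xi=\sum_{|U|\le m}\ \sum_{S\subset U}(-1)^{|U\setminus S|}\,\Xi(S).\tag{13}$$
If $\Xi(S)=\mathbf 1\{J\subset S\}$, the inner sum is $\mathbf 1\{U=J\}$, so $\mathcal M\Xi=\mathbf 1\{|J|\le m\}$. In particular,
$$\mathcal M\Xi=\Xi([L])\quad\text{if $\Xi$ is a polynomial of degree at most $m$ in $\mathbf 1_S$}.\tag{14}$$

Use the ensemble $\mathcal M\hat w$. Each diagonal entry of $P_S^{\otimes j}$ has the form $\mathbf 1\{J\subset S\}$ with $|J|\le j$. For $\hat w_{[d]}-\mathcal M\hat w$ we therefore have $e_j=0$ when $j\le m$, and $e_j\le1$ otherwise. By (12), the excess risk is at most $C\chi^m$. Take the largest $m$ with $e(e/\eta)^m\le K$.

**(c)** By Theorem 4 and Proposition 5,
$$\mathcal E_K^{\rm iid}\ge c\sum_{m\geq1}\chi^m\min\{1,(K\eta^m)^{-1}\},$$
which has the stated order.

For the upper bound, let learner $k$ use $\mathbf w_t(P_{S_k}/\eta)$, with $S_k$ as in (a). The difference between their average and $\mathbf w_t(I)$ has $e_m=(\eta^{-m}-1)/K$. The vector $\mathbf w_t(I)$ has risk $(1-q)^2+R_t$, and (11) gives
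$$R_{t+1}-q(1-q)=\chi\,\big(R_t-q(1-q)\big).$$
Its excess risk is thus $O(\chi^t)$. The ensemble has excess risk at most $C\chi^t+CK^{-1}\sum_{m\le t}(\chi/\eta)^m$. Taking $t=\lceil\ln K/\ln(1/\eta)\rceil$ matches the lower bound. ∎

### B.3 The upper bound for classification

We first use recursion (5) with polynomial $h_i$. We write ${:}\omega_{j_1}\cdots\omega_{j_k}{:}$ for the Wick product, which is multilinear in the Gaussian variables (Janson, 1997, Chapter 3).

A *program* specifies each $h_i$ as a finite combination of Wick products of earlier fields, with coefficients depending on $y$. The *degree* of $\omega_i$ is one plus the largest sum $\deg\omega_{j_1}+\dots+\deg\omega_{j_k}$ that occurs in $h_i$.

**Step 1: from programs to ensembles.** Suppose that a program, run with $B=I$, has fields of degree at most $m$. Suppose also that a linear combination $\Omega$ of them satisfies $\mathbb E(\nu-\Omega)^2\le1-q+\epsilon$. We claim that
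$$\mathcal E_K\le\epsilon\qquad\text{for }K\ge e(e/\eta)^m.\tag{15}$$

Run the program with $B=P_S$ for every union of blocks $S\subset[L]$, jointly in (5). Each run takes Wick products with respect to its own covariance. We show by induction that $S\mapsto\omega_i(S)$ is an $L^2$-valued polynomial in $\mathbf 1_S$ of degree at most $\deg\omega_i$.

By multilinearity, $h_i(S)$ has degree at most $\deg\omega_i-1$. The same holds for $\hat m_i(S)$: the derivative $\partial_j$ deletes a factor $\omega_j$ from a Wick product, and the factor $\mathbb E\nu\omega_j$ has degree at most $\deg\omega_j$. By (5), the family $(\omega_i(S))_S$ has the same Gram matrix as
$$L^{-1/2}\,\mathbf 1_S\otimes\big(\hat m_i(S),\sqrt\delta\,h_i(S)\big).$$
This family has degree at most $\deg\omega_i$, which completes the induction.

By (14), $\mathcal M\Omega=\Omega([L])$. Now replace each polynomial by a smooth truncation at a large radius. By dominated convergence and induction on $i$, the covariances in (5) converge as the radius grows. Proposition 6 turns the runs with $|S|\le m$ into learners with linear scores. Their combination has limiting risk arbitrarily close to $\mathbb E(\nu-\Omega)^2$. This proves (15).

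**Step 2: adding one field.** From now on $B=I$. Let $\Omega$ be the conditional mean of $\nu$ given the existing fields, and let $r$ be its variance. Step 1 and the optimality of $g_*$ give $r\le q$.

A polynomial $h$ produces a field equal to $\hat m\nu$ plus independent noise of variance $\delta\,\mathbb Eh^2$. By (8), its signal-to-noise ratio is
$$\delta\,\frac{(\mathbb E\,hG_r)^2}{\mathbb Eh^2}\ge\delta\big(2\,\mathbb E\,hG_r-\mathbb Eh^2\big)=\delta I(r)-\delta\,\mathbb E(h-G_r)^2.$$
The map $s\mapsto s/(1+s)$ is increasing and 1-Lipschitz on $[0,\infty)$. By (7), the variance $r'$ of the new conditional mean satisfies
$$q-r'\le q(q-r)+\delta\sum_{\sigma=\pm1}\mathbb E\big(h(\sigma,\cdot)-G_r(\sigma,\Omega)\big)^2.\tag{16}$$
Polynomials are dense in Gaussian $L^2$. Finite programs therefore bring $r$ arbitrarily close to $q$.

**Step 3: controlling the degree.** By Lemma 8(b), there is $c_0>0$ such that the squared Hermite coefficients of $G_r(\pm1,\sqrt r\,\xi)$ are at most $Ce^{-2c_0\sqrt j}$ for all $r\le q$. Choose $\alpha\in(0,\frac12]$ and then $\varepsilon_0\in(0,1)$ so that
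$$qe^\alpha<1,\qquad \alpha^2\le c_0^2/24,\qquad \varepsilon_0\sum_{s\ge2}s^2e^{-\alpha s/10}\le0.4 .$$

We build a program in stages. At stage $t$, all fields will have degree at most $Dt^2$, and the conditional mean $\Omega_t$ will have variance $r_t$ with
$$q-r_t\le\tfrac12q\,\varepsilon_0\,e^{-\alpha(t+1)}.\tag{17}$$
Let $t_0\geq2$ be a large constant, fixed below. Step 2 supplies $\Omega_1=\dots=\Omega_{t_0}$ satisfying (17). Let $D$ be the largest degree in that program.

Suppose stage $t\ge t_0$ is complete. Put $W_s=\Omega_s-\Omega_{s-1}$, with $\Omega_0=0$. These Gaussian martingale increments are independent. Expand $G_{r_t}(y,\Omega_t)$ in Wick powers of $\Omega_t=W_1+\dots+W_t$. Define $h$ by keeping only the products ${:}W_{s_1}\cdots W_{s_j}{:}$ with
$$s_1^2+\dots+s_j^2\le t^2+2t .$$
The new field has degree at most $D(t+1)^2$.

Let $T,T_1,T_2,\dots$ be i.i.d. on $[t]$ with $\mathbb P(T=s)=\mathbb EW_s^2/r_t$, and put $Y_j=T_1^2+\dots+T_j^2$. By orthogonality, the discarded fraction of the squared norm of ${:}\Omega_t^j{:}$ is $\mathbb P(Y_j>t^2+2t)$. The last term of (16) is therefore at most a constant times
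$$\sum_je^{-2c_0\sqrt j}\,\mathbb P(Y_j>t^2+2t)\le Ct\,e^{-\alpha t-\alpha\sqrt t}.\tag{18}$$

Step 4 proves (18), with $C$ independent of $t$ and $t_0$. Since $qe^\alpha<1$, inequality (16) then gives (17) at stage $t+1$, provided $t_0$ is large enough. Applying (15) with $m=Dt^2$ and $\epsilon=e^{-\alpha t}$ proves the upper bound in Theorem 1(b).

**Step 4: proof of (18).** By (17), $\mathbb P(T=s)\le\varepsilon_0e^{-\alpha s}$ for $s\ge2$. Put $\kappa=0.9\alpha$. Then $\mathbb E\,T^2e^{\kappa T}\le e^{0.45}+0.4\le2$. The inequality $e^z\le1+ze^z$ gives, for every $v>0$,
$$\mathbb E\big[e^{\kappa T^2/v};\,T\le v\big]\le e^{2\alpha/v}.$$

Use Markov's inequality for $\sqrt j\le c_0v/(4\alpha)$, where $2\alpha j/v\le c_0\sqrt j/2$. For larger $j$, bound the probability by one. For every $z>0$ this gives
$$\sum_je^{-c_0\sqrt j}\,\mathbb P\Big(Y_j>z,\ \max_{i\le j}T_i\le v\Big)\le C\big(e^{-\kappa z/v}+e^{-3\alpha v}\big).\tag{19}$$
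Taking $v=\sqrt z$ and using $\mathbb P(\max_{i\le j}T_i>v)\le2je^{-\kappa v}$, we obtain
$$\sum_je^{-c_0\sqrt j}\,\mathbb P(Y_j>z)\le Ce^{-\kappa\sqrt z}.\tag{20}$$

By (19), the event $\max_iT_i\le0.6t$ contributes at most $Ce^{-1.5\alpha t}$ to (18). Otherwise some $T_i$ equals a value $s\in(0.6t,t]$. The other squares must then sum to more than
$$t^2+2t-s^2\ge4(t-s)^2+2t.$$
Take a union bound over $i$ and $s$. Since $je^{-2c_0\sqrt j}\le Ce^{-c_0\sqrt{j-1}}$, inequality (20) bounds this contribution by
$$C\sum_{0.6t<s\le t}\exp\Big(-\alpha s-\kappa\sqrt{4(t-s)^2+2t}\Big).$$
By Cauchy–Schwarz, the square root is at least $1.2(t-s)+0.8\sqrt{2t}$. Each summand is thus at most $e^{-\alpha t-\alpha\sqrt t}$, which proves (18). ∎

### B.4 Proof of Corollary 3

**(a)** Write $\mathbb E[\nu\mid\mu]=\sum_k\kappa_k\mu_k$, and let $r$ be its variance. The best rule $\hat f$ is the sign of this sum, and its error is $\frac1\pi\arccos\sqrt r$.

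Clip each score $K\kappa_kg_k$ at a large level. This gives an ensemble with limiting risk arbitrarily close to $1-r$, so $q-r\ge\mathcal E_K$. The derivative of $\arccos\sqrt r$ is at most $-1$. The error is therefore at least $\epsilon_*+\mathcal E_K/\pi$.

The learners of Appendix B.3 have linear scores with convergent overlaps, so they have a Gaussian limit. A score with risk $1-q+\epsilon$ has squared correlation at least $q-\epsilon$ with $\nu$. Its sign then has error $\epsilon_*+O(\epsilon)$.

**(b)** Rescale the scores so that $\mathbb E\nu\mu_1=q_1$. Then $q_1\le q$, and the infinite ensemble has error $\frac1\pi\arccos\sqrt{q_1}$. Hence $q-q_1\le\pi\epsilon$.

The average of $K$ scores has excess risk $q-q_1+(q_0-q_1)/K$. With $K=\lceil q_0/(q_1\epsilon)\rceil$, the lower bound gives $(\pi+1)\epsilon\ge e^{-C\sqrt{\ln K}}$. So $\ln K\ge c\ln^2(1/\epsilon)$, and the claim follows for small $\epsilon$. ∎

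### B.5 Toolbox

For real $u$, let $\mathsf T_u$ have density $\psi(u)e^{ut-t^2/2}$ on $t>0$. Its mean is $u+\psi(u)$ and its variance is $1+\psi'(u)$. Since $\psi'=-\psi\,(u+\psi)$, it follows that $-1<\psi'<0$ and $\operatorname{Var}\mathsf T_u<1$.

**Lemma 8.** *Let $\xi\sim\mathcal N(0,1)$.*

**(a)** *Fix $\sigma>0$. There is $C$ such that, for all $b\in[0,1]$, all $M\geq1$ and all polynomials $P$ of degree less than $M$,*
$$\mathbb E\big(\psi(b+\sigma\xi)-P(\xi)\big)^2\ge e^{-C\sqrt M}.$$

**(b)** *Uniformly for $\sigma$ in a bounded set, the Hermite coefficients $\gamma_j$ of $\psi(\sigma\xi)$ satisfy $\gamma_j^2\le Ce^{-c\sqrt j}$.*

*Proof.* (a) The function $\Phi$ is entire of order two and is not the exponential of a polynomial. By Hadamard's theorem it has a zero $u_0$. This zero is not real, and by conjugation we may take it in the upper half-plane. Fix an open upper half-disc $\mathbb D$, centred at $0$, that contains $u_0$.

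Let $\epsilon$ be the $L^2$ error. We may assume $\epsilon\le1$, so that $\mathbb EP(\xi)^2\le C$. Mehler's formula for the orthonormal Hermite polynomials reads
$$\sum_j\rho^j\,|\mathrm{he}_j(u+iv)|^2=(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho u^2}{1+\rho}+\frac{\rho v^2}{1-\rho}\Big).$$
Take $\rho=1-1/(2\sqrt M)$. Cauchy–Schwarz then gives $|P|\le e^{C\sqrt M}$ on any fixed compact set.

Consider the entire function
$$R(u)=P\big((u-b)/\sigma\big)\,\Phi(u)-\varphi(u).$$
It satisfies $|R|\le e^{C\sqrt M}$ on $\overline{\mathbb D}$, and the integral of $|R|$ over the diameter is at most $C\epsilon$. The harmonic measure of $\mathbb D$ seen from $u_0$ gives the diameter a mass $\kappa>0$. Its density there is bounded by the Poisson kernel of the half-plane. Subharmonicity of $\ln|R|$ and Jensen's inequality give
$$\ln|\varphi(u_0)|=\ln|R(u_0)|\le\kappa\ln(C\epsilon)+C\sqrt M.$$
Since $\varphi(u_0)\ne0$, this proves (a).

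(b) For real $u$ and $|v|\le1$,
$$|\mathbb Ee^{iv\mathsf T_u}|\ge1-\tfrac12v^2\operatorname{Var}\mathsf T_u\ge\tfrac12 .$$
Hence $\psi(u+iv)=\psi(u)/\mathbb Ee^{iv\mathsf T_u}$ is holomorphic on this strip, with modulus at most $2(1+|u|)$. Cauchy's estimate gives $|\psi^{(k)}(u)|\le2\,k!\,(2+|u|)$. For $1\le k\le j/2$, Parseval's identity for the $k$-th derivative yields
$$(j/2)^k\,\gamma_j^2\le\mathbb E\big(\partial_\xi^k\psi(\sigma\xi)\big)^2\le C^k\,k!^2 .$$
So $\gamma_j^2\le(2Ck^2/j)^k$. For large $j$, take $k=\lfloor\sqrt{j/(2eC)}\rfloor$ to obtain $\gamma_j^2\le e^{-k}$. The finitely many remaining $j$ are absorbed in the constant. ∎
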